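# Sample Complexity Bounds for Sequential Decision Making with Arbitrary State and Noise Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sequential decision problems whose dynamics and payoff are known, but whose independent random inputs have unknown laws. The state and input spaces are arbitrary, and the dynamics are only measurable. We determine how many input samples are needed to learn an $\epsilon$-optimal policy with $A$ actions in two cases: (i) horizon $H$ and any history-dependent payoff in $[0,1]$, and (ii) discounted control with i.i.d. inputs and effective horizon $H$.

For (i), the minimax number of samples per input is $\Theta(H\log A/\epsilon^2)$, with no logarithmic gap. This is also the cost of choosing among the $A^H$ non-adaptive plans. For (ii), it is $\tilde\Theta(H^4\log A/\epsilon^2)$, and more precisely $\tilde\Theta(H^3\log C/\epsilon^2)$ for systems with coverability $C$. A stationary policy attains this rate at every accuracy. Finally, we apply the framework to tabular and linear MDPs with arbitrary non-Markovian payoffs.

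## 1 Introduction

In inventory control, online allocation, scheduling and stochastic probing, the decision maker knows how an action and a random input change the state. Only the law of the input is unknown, and past inputs are available as data. The same model appears in multistage stochastic programming with stagewise independence, and in MDPs with exogenous inputs. Its inputs are often continuous, and its state may record the whole past. The policy class then has infinite VC dimension, and the input laws cannot be learned in total variation.

Existing sharp guarantees need extra structure. For $H$ independent inputs, Guo et al. (2021) prove bounds of $O(Hk/\epsilon^2)$ when each input takes $k$ values, and $\tilde O(H/\epsilon^2)$ when the problem is strongly monotone. Wan et al. (2024) characterize regret in exogenous MDPs with finitely supported inputs, through an effective dimension that can be as large as the support. Scenario-tree methods (Kearns et al., 2002; Shapiro, 2006) allow continuous inputs, but their trees are exponential in $H$. If the nodes of each level share samples, the argument of Kearns et al. gives $\tilde O(H^3\log A/\epsilon^2)$ samples per stage. To our knowledge, the following question has remained open: *what is the minimax sample complexity when nothing is assumed about the states, the inputs or the dynamics?*

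Our starting point is the work of Liu, Yang and Vaswani (2025) on linear constrained MDPs. There too the model is too large to estimate, and covering the value functions is wasteful. Their solver `LS-MDVI` builds on Kozuno et al. (2022) and Kitamura et al. (2023). It writes the final value function as a telescoping sum of increments, and backs up each increment on a batch that played no part in computing it. The accumulated Bellman error at a fixed state-action pair is then a martingale. The union bound runs over a core set fixed before sampling, and never over value functions.

Our problem has no features, and hence no core set. However, once the inputs of a single test episode are frozen, only $A^H$ histories remain, and they do not depend on the training data. These histories can play the role of the core set. This leads to the following contributions.

**(1) Finite-horizon problems.** In Section 4, we show that $O(H\log A/\epsilon^2)$ samples of each input suffice. The inputs may have different laws and may be inspected in an adaptive order.

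**(2) Non-Markovian payoffs.** As a consequence, tabular MDPs with any known payoff on trajectories can be solved at the Markovian rate, up to logarithms. We also obtain a polynomial bound for linear MDPs with such payoffs.

**(3) Discounted control.** In Section 5, we develop a multiscale version of the telescoping estimator. It returns a stationary policy from $\tilde O(H^3\log C/\epsilon^2)$ samples for every $\epsilon\in(0,H]$. This is at most $\tilde O(H^4\log A/\epsilon^2)$ for every system.

**(4) Lower bounds.** In Section 5.3, we show that (1) is optimal up to a constant and (3) up to logarithmic factors.

## 2 Problem Formulation

All spaces are standard Borel and all maps are Borel. The action set $\mathcal A$ has $A\ge2$ elements, and inputs lie in a space $\Xi$. Ties are broken in a fixed order, so every estimate below is jointly measurable in its argument and the data. We write $\lambda(g)$ for $\int g\,d\lambda$.

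**Finite-horizon problems.** There are finitely many unknown laws $\nu_j$ on $\Xi$. A history is $\tau_h=(a_1,\xi_1,\dots,a_h,\xi_h)$. At step $h$, the agent sees $\tau_{h-1}$, chooses $a_h$, and observes a fresh input $\xi_h\sim\nu_{j_h}$. The index $j_h=j(\tau_{h-1},a_h)$ is given by a known map. The payoff $R(\tau_H)\in[0,1]$ is known. Let $V^\pi=\mathbb E^\pi R$ and $V^*=\sup_\pi V^\pi$.

**Assumption 1 (Each input is read once).** Along every history, $j_1,\dots,j_H$ are distinct.

Stagewise independent problems have $j_h=h$. In probing problems, $j_h$ is the item selected by $a_h$. For each $j$, the learner receives an independent batch $\mathcal B_j$ of $n$ i.i.d. draws from $\nu_j$.

**Discounted problems.** The state evolves as $s_{t+1}=f(s_t,a_t,\xi_t)$, where $s_0\sim\rho$ and the $\xi_t$ are i.i.d. from an unknown law $\nu$. The map $f$ and the reward $r(s,a)\in[0,1]$ are known. Let $\gamma\in[1/2,1)$ and $H=1/(1-\gamma)$, and write
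$$Pg(s,a)=\int g(f(s,a,\xi))\,\nu(d\xi).$$
A policy maps past states and actions to a distribution over actions. Its occupancy measure is $\mu^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}^\pi(s_t,a_t)$, and its value is $V^\pi(\rho)=H\mu^\pi(r)$. A deterministic stationary optimal policy $\pi^*$ exists (Blackwell, 1965). The learner receives $N$ i.i.d. draws from $\nu$.

The following relaxes the coverability coefficient of Xie et al. (2023).

**Definition (Coverability).** A system is *$(C,\eta)$-coverable*, with $C\ge1$, if some probability measure $\bar\mu$ satisfies $\mu^\pi(B)\le C\bar\mu(B)+\eta$ for all policies $\pi$ and Borel sets $B$.

Every system is $(A^k,\eta)$-coverable with $k=\lceil H\ln(1/\eta)\rceil$. To see this, let $\bar\mu$ be the occupancy measure of the uniform policy. The first $k$ actions have likelihood ratio at most $A^k$, and the remaining steps have mass $\gamma^k\le\eta$.

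Often $C$ is much smaller. If all transition laws have density at most $\kappa$ with respect to one probability measure, then the system is $(A(1+\kappa),0)$-coverable.

In both settings, the goal is a policy within $\epsilon$ of optimal with probability at least $1-\delta$.

## 3 A Generic Framework for Learning from Input Samples

The framework has two steps. First, each function is backed up only on samples that it does not depend on. This controls the error at any fixed point, however complicated the function is. Second, that pointwise control is transferred to the points visited by a data-dependent policy.

The second step is a standard change of measure, as used in PAC-Bayes and max-information arguments (see Dwork et al., 2015).

**Proposition 1.** Let $\bar\mu$ be a probability measure that does not depend on the data.

(a) Let $W(y)$ be a bounded, jointly measurable function of $y$ and the data, with $\mathbb Ee^{W(y)}\le1$ for every fixed $y$. With probability at least $1-\delta$, every probability measure $\lambda\le C\bar\mu$ satisfies $\lambda(W)\le\ln(C/\delta)$.

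(b) Let $B$ be a jointly measurable random set with $\Pr(y\in B)\le p$ for every fixed $y$. With probability at least $1-\delta$, we have $\bar\mu(B)\le p/\delta$.

*Proof.* By Tonelli's theorem, $\mathbb E\bar\mu(e^W)\le1$ and $\mathbb E\bar\mu(B)\le p$. Apply Markov's inequality. For (a), Jensen's inequality then gives $e^{\lambda(W)}\le\lambda(e^W)\le C/\delta$. ∎

The measure $\bar\mu$ appears only in the analysis, so it may depend on the unknown laws.

## 4 Instantiating the Framework for Finite-Horizon Problems

Under Assumption 1, backward induction already gives each backup a fresh batch.

> **Algorithm 1: Empirical backward induction**
>
> Set $\hat V_H=R$. For $h=H,\dots,1$, define
> $$\hat Q_h(\tau_{h-1},a)=\frac1n\sum_{\xi\in\mathcal B_{j(\tau_{h-1},a)}}\hat V_h(\tau_{h-1},a,\xi),\qquad \hat V_{h-1}(\tau_{h-1})=\max_a\hat Q_h(\tau_{h-1},a).$$
> **Output:** the policy $\hat\pi$ that is greedy for $\hat Q$.

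The recursion defines $\hat\pi$ at every history, including those with inputs absent from the data. An arbitrary maximizer of the empirical objective could act badly at such histories. We prove the following in Appendix A.

**Theorem 2.** Let $\epsilon,\delta\in(0,1)$ and $\ell=H\ln(2A)+\ln(1/\delta)$. Under Assumption 1, if $n\ge64\ell/\epsilon^2$, then $V^*-V^{\hat\pi}\le\epsilon$ with probability at least $1-\delta$.

Controlling each step separately would pay $\ln(A^H)$ at each of the $H$ steps. We instead put all the errors along a history into one supermartingale, and pay this price once.

A tabular MDP with step-dependent transitions is the case $j_h=(h,s_h,a_h)$ and $\xi_h=s_{h+1}$.

**Corollary 3.** Consider a tabular MDP with $S$ states, a fixed initial state and any known payoff $R(\tau_H)\in[0,1]$. Then $O(SAH\ell/\epsilon^2)$ generative-model queries suffice to find an $\epsilon$-optimal policy with probability at least $1-\delta$.

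For constant $\delta$, this is $O(SAH^2\log A/\epsilon^2)$. Up to logarithms, it equals the minimax rate for Markovian rewards scaled to total at most one (see Li et al., 2024). Learning the model in total variation loses a factor $S$, and treating histories as states in a stepwise union bound loses a factor $H$.

With the G-optimal core set used by Liu et al. (2025), we can also handle a continuum of unknown laws.

**Theorem 4.** Suppose instead that $\xi_h$ has conditional law $\langle\phi_h(\tau_{h-1},a_h),\boldsymbol\nu_h\rangle$, where $\boldsymbol\nu_h$ is an unknown vector of signed measures. Assume that $\phi_h$ is known and has compact range spanning $\mathbb R^d$. For any known payoff in $[0,1]$, at most $2dH^2\ell/\epsilon^2+Hd^2$ generative-model queries yield an $\epsilon$-optimal policy with probability at least $1-\delta$.

At $d=SA$, the leading term exceeds Corollary 3 by a factor $H$. We do not claim that this factor is necessary.

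## 5 Instantiating the Framework for Discounted Control

A single law now drives every step. Using each batch for only one Bellman backup would leave each backup with a $1/H$ fraction of the data. Reusing one batch throughout can overfit (Section 5.4). Telescoping avoids both problems.

### 5.1 Multiscale telescoping value iteration

Let $T$ be a power of two and $\mathcal L=\{1,2,4,\dots,T\}$. The iterates $V_t$ will be nondecreasing in $t$, with $V_t=0$ for $t\le0$. Define the increments $D_{u,L}=V_u-V_{u-L}\ge0$. Set $c_L=1/2$ for $L<T$ and $c_T=1$. For $t\le T$,
$$V_t=\sum_{L\in\mathcal L}\frac{c_L}{L}\sum_{u=t-L+1}^{t}D_{u,L}.\tag{1}$$
Indeed, let $\bar V^L$ be the average of $V_{t-L+1},\dots,V_t$. The term with $L<T$ equals $\bar V^L-\bar V^{2L}$, and the last term equals $\bar V^T$.

We split the data into batches $\mathcal B_1,\dots,\mathcal B_{T-1}$, each holding $M$ pairs of inputs. The increment $D_{u,L}$ is backed up on $\mathcal B_u$, and it depends only on earlier batches.

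Increments can have rare large values, so we truncate them and subtract a quadratic penalty, in the spirit of Catoni (2012). For a threshold $x>0$, put $Y(\xi)=\min\{x,D_{u,L}(f(s,a,\xi))\}$ and
$$\hat m_{u,L,x}(s,a)=\frac1M\sum_{(\xi,\xi')\in\mathcal B_u}\left[\frac{Y(\xi)+Y(\xi')}2-\frac{(Y(\xi)-Y(\xi'))^2}{2x}\right],$$
with $\hat m_{u,L,x}=0$ for $u\le0$. Finally, let
$$F_{t,L,x}=\sum_{u=t-L+1}^t\hat m_{u,L,x}-\frac{2x\iota}{M}.$$

> **Algorithm 2: Multiscale telescoping value iteration**
>
> **Input:** $T$, $M$, a confidence parameter $\iota$, a set of thresholds $\mathcal X$.
>
> For $t=0,\dots,T-1$, define
> $$G_t=\sum_{L\in\mathcal L}\frac{c_L}L\max_{x\in\mathcal X}F_{t,L,x},\qquad Q_t=r+\gamma G_t,$$
> $$V_{t+1}(s)=\min\Big\{H,\ \max\big\{V_t(s),\ \max_aQ_t(s,a)\big\}\Big\}.$$
> **Output:** $\hat\pi(s)=\arg\max_aQ_t(s,a)$, where $t$ is the last iteration with $V_{t+1}(s)>V_t(s)$. If there is none, $\hat\pi(s)$ is the first action.

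Given $\epsilon$, $\delta$ and $C$, let $T$ be the smallest power of two that is at least $2H\ln(4H/\epsilon)$. In particular, $T\ge2H$. Set
$$J=1+\log_2T,\qquad\alpha=\frac{\epsilon}{2^{18}HJ^3},\qquad\eta=\frac{\epsilon}{40H^2}.$$
Let $\mathcal X$ consist of the powers of two in $[1,4T^2/\alpha]$, and set
$$\iota=\ln\frac{2TJ|\mathcal X|C}{\delta\eta},\qquad M=\lceil\iota/\alpha^2\rceil.$$

At a pair $(s,a)$, let $m_{u,L}$ and $v_{u,L}$ be the mean and variance of $D_{u,L}$ at the next state. The first lemma is the pointwise guarantee.

**Lemma 5.** There is a random set $\mathrm{Bad}$ that contains each fixed pair $(s,a)$ with probability at most $\delta\eta/C$. At every pair outside it, the following hold for all $0\le t<T$, $L\in\mathcal L$ and $x\in\mathcal X$, with $u$ ranging over $(t-L,t]$:

(a) $F_{t,L,x}\le\sum_um_{u,L}$. By (1), it follows that $G_t\le PV_t$.

(b) If $x\ge2\max_um_{u,L}$, then $F_{t,L,x}\ge\sum_um_{u,L}-\frac3x\sum_uv_{u,L}-4x\alpha^2$.

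Let $r_*$ and $P_*$ be the reward and transition kernel of $\pi^*$, and let $\mu$ be the state marginal of $\mu^{\pi^*}$. The second lemma controls the Bellman shortfall
$$e_t=(r_*+\gamma P_*V_t-V_{t+1})_+\in[0,H].$$

**Lemma 6.** If $\epsilon\le H$ and $\mu^{\pi^*}(\mathrm{Bad})\le2\eta$, then $\sum_{t=0}^{T-1}\mu(e_t)\le\epsilon T/(9H)$.

### 5.2 Putting everything together

Combining these lemmas with Proposition 1 gives the following result, proved in Appendix B.

**Theorem 7.** Let $\epsilon\in(0,H]$, $\delta\in(0,1)$ and $\Lambda=\ln(4H^2/\epsilon)$. If the system is $(C,\epsilon/(40H^2))$-coverable, Algorithm 2 uses
$$N\le2MT=O\!\left(\frac{H^3}{\epsilon^2}\Lambda^7\Big(\Lambda+\ln\frac C\delta\Big)\right)$$
samples. With probability at least $1-\delta$, its deterministic stationary output satisfies $V^*(\rho)-V^{\hat\pi}(\rho)\le\epsilon$.

By Section 2, we may always take $\ln C=O(H\Lambda\ln A)$. Hence $\tilde O(H^4\log A/\epsilon^2)$ samples suffice for every system.

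### 5.3 Lower Bound

Both rates are tight in the worst case, as we prove in Appendix C.

**Theorem 8.** Consider learners that return an $\epsilon$-optimal policy with probability at least $3/4$ for every input law.

(a) For $H\ge2$ and $\epsilon\le1/6$, some stagewise independent problem requires $n\ge H\ln A/(144\epsilon^2)$.

(b) For every integer $k$ with $2\le k\le H$ and every $\epsilon\le H/54$, some discounted system that is $(3A^{k+1},0)$-coverable requires $N=\Omega(H^3k\ln A/\epsilon^2)$.

The bound in (b) is $\Omega(H^3\ln C/\epsilon^2)$ for $C=3A^{k+1}$. At $k=\lfloor H\rfloor$, it is $\Omega(H^4\ln A/\epsilon^2)$.

### 5.4 Discussion

**Why the plug-in method fails for discounted control.** Let $\nu$ be uniform on $[0,1]$. At the initial state, one action leads to an absorbing state with reward $1/10$. The other starts recording inputs, with reward zero. If an input ever repeats, the system moves to an absorbing state with reward one. This system is $(4,0)$-coverable, and the second action is worthless.

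Let $k=\lfloor H\rfloor$ and $N\le k(k-1)/2$. Under the empirical law, a repeat occurs within $k$ draws with probability at least $1-1/e$. Since $\gamma^k\ge1/4$, the empirical model values the second action above $0.15\gamma H$. It therefore selects that action and loses at least $H/20$. At $\epsilon=H/25$, the plug-in method needs $\Omega(H^2)$ samples, whereas Algorithm 2 needs $\tilde O(H)$.

**Comparing with finite-state methods.** Telescoped backups go back to speedy Q-learning (Azar et al., 2011), and we use the total variance technique of Azar et al. (2013). Monotone pessimistic updates come from Sidford et al. (2018). Jin et al. (2024) combine them with estimates of successive increments.

The closest estimator is that of Chen, Lu and Zhang (2026), who use differences at dyadic scales to obtain the optimal tabular rate at all accuracies. Their method limits the speed of the iterates and maintains Bellman inequalities at every state. On an arbitrary state space, confidence bounds can fail at some states for almost every data set. Our proof therefore needs accuracy only under two occupancy measures. It replaces the speed limit with a maximal-function inequality (Lemma 9).

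**Limits of the results.** Some restriction on dependence between inputs is necessary. If $\xi_1$ is a feature and $\xi_2$ is its label, the problem contains unrestricted binary classification. Our guarantees are also purely statistical: as in sparse sampling, computing one action can take time exponential in the horizon.

## 6 Conclusion

We determined the minimax sample complexity of sequential decision making with known dynamics and unknown independent inputs, on arbitrary state and input spaces. The finite-horizon rate is tight up to a constant, and the discounted rate up to logarithmic factors. Removing those factors and finding the optimal horizon dependence in Theorem 4 remain open.

# Supplementary material

We use one elementary inequality repeatedly. Since $e^y\le1+y+y^2$ for $|y|\le1$, any centered random variable $Z$ with $|\lambda Z|\le1$ satisfies
$$\mathbb Ee^{\lambda Z}\le e^{\lambda^2\operatorname{Var}Z}.\tag{2}$$

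## A Proofs for Section 4

### A.1 Proof of Theorem 2

Let $\beta=\sqrt{\ell/n}\le\epsilon/8$.

**A fixed history.** Fix $\tau\in(\mathcal A\times\Xi)^H$. Let $q_h$ and $v_h$ be the mean and variance under $\nu_{j_h}$ of the function $g_h=\hat V_h(\tau_{h-1},a_h,\cdot)$. Put $\zeta_h=\hat Q_h(\tau_{h-1},a_h)-q_h$.

Let $\mathcal G_h$ be generated by all batches other than $\mathcal B_{j_1},\dots,\mathcal B_{j_h}$, so that $\mathcal G_H\subseteq\dots\subseteq\mathcal G_0$. The recursion defining $g_h$ only visits extensions of $(\tau_{h-1},a_h)$. By Assumption 1, $g_h$ is therefore $\mathcal G_h$-measurable, and $\zeta_h$ is $\mathcal G_{h-1}$-measurable.

Given $\mathcal G_h$, the quantity $n\zeta_h$ is a sum of $n$ independent centered variables in $[-1,1]$, each with variance $v_h$. Applying (2) with both signs gives
$$\mathbb E\big[e^{\beta n|\zeta_h|-\beta^2nv_h}\,\big|\,\mathcal G_h\big]\le2.$$
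Conditioning successively on $\mathcal G_1,\dots,\mathcal G_H$ shows that $\mathbb Ee^{W(\tau)}\le1$, where
$$W(\tau)=\beta n\sum_h|\zeta_h|-\beta^2n\sum_hv_h-H\ln2.$$

**All policies.** The law of $\tau$ under any policy is at most $A^H$ times its law under the uniform policy. Apply Proposition 1(a), and fix data in the resulting event of probability at least $1-\delta$. From now on, $\mathbb E^\pi$ is over an independent test episode. Every policy satisfies
$$\mathbb E^\pi\sum_h|\zeta_h|\le\beta\,\mathbb E^\pi\sum_hv_h+\frac{\ell}{\beta n}=\beta\,\mathbb E^\pi\sum_hv_h+\beta.\tag{3}$$

**Total variance.** Put $U_h=1-\hat V_h(\tau_h)\in[0,1]$. Then $v_h=\mathbb E^\pi[U_h^2\mid\tau_{h-1},a_h]-(1-q_h)^2$. Since $\hat Q_h\le\hat V_{h-1}\le1$,
$$(1-q_h)^2\ge(1-\hat Q_h)^2-2|\zeta_h|\ge U_{h-1}^2-2|\zeta_h|.$$
Summing over $h$ gives $\mathbb E^\pi\sum_hv_h\le1+2\,\mathbb E^\pi\sum_h|\zeta_h|$. Substituting into (3) and using $\beta\le1/4$, we obtain $\mathbb E^\pi\sum_h|\zeta_h|\le4\beta$.

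**Suboptimality.** For every policy,
$$V^\pi-\hat V_0=\mathbb E^\pi\sum_h(q_h-\hat V_{h-1})\le-\mathbb E^\pi\sum_h\zeta_h,\tag{4}$$
with equality for $\hat\pi$. Hence $V^\pi\le\hat V_0+4\beta\le V^{\hat\pi}+8\beta\le V^{\hat\pi}+\epsilon$. ∎

### A.2 Proof of Theorem 4

We use the theorem of Kiefer and Wolfowitz (1960). A compact spanning set in $\mathbb R^d$ carries a distribution $\tilde\rho$ on at most $d(d+1)/2$ points such that $\phi^\top(\mathbb E_{\tilde\rho}\phi\phi^\top)^{-1}\phi\le d$ on the whole set.

Let $n=2Hd\ell/\epsilon^2$. At each step $h$, query each support point $\phi$ exactly $\lceil n\tilde\rho(\phi)\rceil$ times. This takes at most $n+d^2$ queries and produces pairs $(\phi_i,\xi_i)$.

Put $\Sigma=\sum_i\phi_i\phi_i^\top$. For $\phi=\phi_h(\tau_{h-1},a)$, the weights $w_i=\phi^\top\Sigma^{-1}\phi_i$ satisfy $\sum_iw_i\phi_i=\phi$ and $\sum_iw_i^2\le d/n$. Run Algorithm 1 with $\hat Q_h$ equal to $\sum_iw_i\hat V_h(\tau_{h-1},a,\xi_i)$, clipped to $[0,1]$.

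Fix a history, and define $q_h$ and $\zeta_h$ as above, using the true conditional law of $\xi_h$. Given the batches of later steps, the unclipped estimate is unbiased for $q_h$. Clipping cannot increase its error. By Hoeffding's lemma, for $\lambda>0$,
$$\mathbb E[e^{\lambda|\zeta_h|}\mid\text{later batches}]\le2e^{\lambda^2d/(8n)}.$$
As before, Proposition 1(a) gives, with probability at least $1-\delta$,
$$\mathbb E^\pi\sum_h|\zeta_h|\le\frac{\lambda Hd}{8n}+\frac\ell\lambda\qquad\text{for all }\pi.$$
For $\lambda=\sqrt{8n\ell/(Hd)}$, the right side equals $\epsilon/2$. The claim follows from (4). ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 7

By Lemma 5 and Proposition 1(b), $\bar\mu(\mathrm{Bad})\le\eta/C$ with probability at least $1-\delta$. On this event, $\mu^\pi(\mathrm{Bad})\le2\eta$ for every policy, including $\hat\pi$.

**The output nearly attains $V_T$.** Suppose that $(s,\hat\pi(s))\notin\mathrm{Bad}$, and that the last increase at $s$ occurred at iteration $t$. By Lemma 5(a) and monotonicity,
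$$V_T(s)\le Q_t(s,\hat\pi(s))\le(r+\gamma PV_T)(s,\hat\pi(s)).$$
If no increase occurred, then $V_T(s)=0$. So at every state,
$$V_T(s)\le(r+\gamma PV_T+H\mathbf 1_{\mathrm{Bad}})(s,\hat\pi(s)).$$
Iterating this inequality gives $\rho(V_T)\le V^{\hat\pi}(\rho)+2\eta H^2=V^{\hat\pi}(\rho)+\epsilon/20$.

**$V_T$ nearly attains $V^*$.** The functions $g_t=V^*-V_t$ are nonincreasing in $t$ and satisfy $g_{t+1}\le\gamma P_*g_t+e_t$. Thus, for $t\le T$,
$$\rho(g_T)\le\rho(g_t)\le\gamma^tH+\sum_{u=0}^{t-1}\gamma^{t-1-u}\rho(P_*^{t-1-u}e_u).$$
Average over $t\in(T/2,T]$ and use $\sum_{h\ge0}\gamma^h\rho P_*^h=H\mu$. By Lemma 6,
$$\rho(g_T)\le\gamma^{T/2}H+\frac{2H}T\sum_{u=0}^{T-1}\mu(e_u)\le\frac\epsilon4+\frac{2\epsilon}9.$$
The two losses sum to less than $\epsilon$. The sample bound follows from $T=O(H\Lambda)$, $J=O(\Lambda)$ and $\iota=O(\Lambda+\ln(C/\delta))$. ∎

### B.2 Proof of Lemma 5 (Pointwise Confidence Bounds)

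Fix $(s,a,t,L,x)$. For $u\ge1$, condition on $\mathcal B_1,\dots,\mathcal B_{u-1}$, which determine $D_{u,L}$. Let $m'_u$ and $v'_u$ be the mean and variance of the truncated variable $Y\in[0,x]$.

Each summand $Z$ of $\hat m_{u,L,x}$ has mean $m'_u-v'_u/x$. It lies between $Y(\xi)$ and $Y(\xi')$, because these differ by at most $x$. Hence $Z\in[0,x]$ and
$$\operatorname{Var}Z\le\mathbb E(Z-m'_u)^2\le2v'_u.$$
Apply (2) with $\lambda=\pm1/(2x)$ to the successive summands, and then Markov's inequality. With probability at least $1-2e^{-\iota}$,
$$\Big|\sum_u\Big(\hat m_{u,L,x}-m'_u+\frac{v'_u}x\Big)\Big|\le\sum_u\frac{v'_u}x+\frac{2x\iota}M.\tag{5}$$
All terms with $u\le0$ vanish. Let $\mathrm{Bad}$ be the set of pairs at which (5) fails for some $(t,L,x)$. A fixed pair belongs to it with probability at most $2TJ|\mathcal X|e^{-\iota}=\delta\eta/C$.

Outside $\mathrm{Bad}$, inequality (5) and $\iota/M\le\alpha^2$ give
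$$\sum_um'_u-\frac2x\sum_uv'_u-4x\alpha^2\le F_{t,L,x}\le\sum_um'_u.$$
Part (a) follows from $m'_u\le m_{u,L}$. For (b), truncation is 1-Lipschitz, so $v'_u\le v_{u,L}$. Also, $(y-c)_+\le y^2/(4c)$ for $c>0$, which gives
$$m_{u,L}-m'_u=P(D_{u,L}-x)_+\le\frac{v_{u,L}}{4(x-m_{u,L})}\le\frac{v_{u,L}}{2x}.\qquad∎$$

### B.3 Proof of Lemma 6 (Cumulative Bellman Shortfall)

Write $\mathrm{Err}=\sum_{t=0}^{T-1}\mu(e_t)$. For the analysis, extend the iterates by $V_{t+1}=\max\{V_t,r_*+\gamma P_*V_t\}$ for $t\ge T$. They remain nondecreasing and in $[0,H]$, and $e_t=0$ for $t\ge T$.

Fix the data and a state $s$, and draw $s'\sim P_*(\cdot\mid s)$. For an integer interval $I=I_{u,k}=(u-k,u]$, put
$$X(I)=V_u(s')-V_{u-k}(s').$$
This is a nonnegative additive function of $I$, with total mass at most $H$. Let $m(I)$ and $v(I)$ be its mean and variance, and define
$$w(I)=\frac{(X(I)-m(I))^2}{1+\max\{X(I),m(I)\}},\qquad\bar w(I)=\mathbb E_{s'}w(I),\qquad z(I)=1+\sup_{I'\supseteq I}\frac{m(I')}{|I'|},$$
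where the supremum is over intervals. Write $z_t=z(\{t\})\in[1,1+H]$. We need two properties of $z$.

First, $z_t\le1+\sum_im(\{i\})/(|t-i|+1)$. Therefore
$$\sum_{t=0}^{T-1}z_t\le T+2H(1+\ln T)\le3TJ.\tag{6}$$

Second, let $t-L<u\le t$. Any interval containing $I_{u,L}$ can be extended to contain $t$ while at most doubling its length. Therefore
$$z(I_{u,L})\le2z_t,\qquad m(I_{u,L})\le2Lz_t.\tag{7}$$

Suppose that $(s,\pi^*(s))\notin\mathrm{Bad}$. If $V_{t+1}(s)=H$, then $e_t(s)=0$. Otherwise $V_{t+1}(s)\ge Q_t(s,\pi^*(s))$. In both cases, $e_t(s)\le(PV_t-G_t)(s,\pi^*(s))$.

For each $L$, choose $x\in\mathcal X\cap[Lz_t/\alpha,\,2Lz_t/\alpha]$. This choice may depend on all the data, because Lemma 5 holds for all $x$ simultaneously. By (7) and $\alpha\le1/4$, Lemma 5(b) applies. Together with (1) and (7), it gives
$$e_t(s)\le\alpha\sum_{L\in\mathcal L}\left[\frac6L\sum_{u=t-L+1}^t\frac{v(I_{u,L})}{Lz(I_{u,L})}+8z_t\right].$$
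Define
$$\Psi_L(s)=\sum_{u=1}^T\frac{v(I_{u,L})}{Lz(I_{u,L})}.$$
Each $u$ occurs for at most $L$ values of $t$, and terms with $u\le0$ vanish. Summing over $t$ and using (6),
$$\sum_{t=0}^{T-1}e_t(s)\le6\alpha\sum_{L\in\mathcal L}\Psi_L(s)+24\alpha TJ^2.$$
At the remaining states, this sum is at most $TH$.

Lemmas 9 and 10 below, with $\sum_{k\le T}1/k\le J$, give
$$\mu(\Psi_L)\le(9+48J)\cdot36J(T+\mathrm{Err})\le2052J^2(T+\mathrm{Err}).$$
Integrating over $s$, we obtain
$$\mathrm{Err}\le12336\,\alpha J^3(T+\mathrm{Err})+2\eta TH\le\frac\epsilon{20H}(2T+\mathrm{Err}).$$
Since $\epsilon\le H$, rearranging gives $\mathrm{Err}\le2\epsilon T/(19H)\le\epsilon T/(9H)$. ∎

### B.4 Auxiliary Lemmas

The first lemma handles rare large increments. A jump that is large on a short interval is also visible on many longer intervals, and we charge it to those.

**Lemma 9.** For every state $s$ and every $L\in\mathcal L$,
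$$\Psi_L(s)\le9\sum_{u=1}^T\bar w(I_{u,L})+48\sum_{k=1}^T\frac1k\sum_{u=1}^{2T}\bar w(I_{u,k}).$$

*Proof.* Fix $s'$. Call an interval $I'$ *heavy* if $|I'|\le T$ and $X(I')\ge2(m(I')+|I'|)$. On a heavy interval, $X-m\ge X/2$ and $1+X\le3X/2$. Hence $X(I')\le6w(I')$.

Let $I=I_{u,L}$ with $1\le u\le T$, and write $z=z(I)$. Note that $m(I)\le Lz$.

*Case 1: $X(I)\le8Lz$.* Then $1+\max\{X(I),m(I)\}\le9Lz$, so
$$\frac{(X(I)-m(I))^2}{Lz}\le9w(I).$$

*Case 2: $X(I)>8Lz$.* Put $K=\lfloor X(I)/(2z)\rfloor$, so that $4L\le K\le T$. Every $I'\supseteq I$ of length at most $K$ is heavy, because
$$m(I')+|I'|\le z|I'|\le X(I)/2\le X(I')/2.$$
For each $k\in[2L,K]$, there are $k-L+1\ge k/2$ such intervals of length $k$. The number of these lengths is $K-2L+1\ge(K+1)/2\ge X(I)/(4z)$. So the sum of $1/|I'|$ over heavy $I'\supseteq I$ is at least $X(I)/(8z)$, and
$$\frac{(X(I)-m(I))^2}{Lz}\le\frac{X(I)^2}{Lz}\le\frac{8X(I)}L\sum_{\text{heavy }I'\supseteq I}\frac1{|I'|}.$$

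Now sum over the intervals $I$ in Case 2. Each point lies in $L$ intervals of length $L$, so $\sum_{I\subseteq I',\,|I|=L}X(I)\le LX(I')$. The total is therefore at most
$$8\sum_{I'}\frac{X(I')}{|I'|}\le48\sum_{I'}\frac{w(I')}{|I'|},$$
where $I'$ ranges over heavy intervals with right endpoint in $[1,2T]$. Add the two cases and take the expectation over $s'$. ∎

The second lemma is a total variance bound. It uses an entropy in place of the square, so the range of the increments enters only logarithmically.

**Lemma 10.** For every $k\ge1$, we have $\sum_{u=1}^{2T}\mu(\bar w(I_{u,k}))\le36J(T+\mathrm{Err})$.

*Proof.* Since $\mu=(1-\gamma)\rho+\gamma\mu P_*$, every function $g$ with values in $[0,b]$ satisfies
$$|\mu(P_*g-g)|=(1-\gamma)\,|\mu(P_*g)-\rho(g)|\le b/H.\tag{8}$$

Let $\Delta_t=\mu(|P_*V_t-V_t|)$, which is zero for $t\le0$. For $t\ge1$, the definition of $e_t$ gives
$$P_*V_t-V_t\le1+\gamma P_*V_t-V_t\le1+(V_{t+1}-V_t)+e_t.$$
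Using $|y|=2y_+-y$ and (8), we get $\Delta_t\le3+2\mu(V_{t+1}-V_t)+2\mu(e_t)$. The increments telescope, so
$$\sum_{t=1}^{2T}\Delta_t\le6T+2H+2\,\mathrm{Err}\le8T+2\,\mathrm{Err}.\tag{9}$$

Let $\varphi(y)=(1+y)\ln(1+y)-y$. On $[0,H]$, we have $0\le\varphi\le HJ$, $0\le\varphi'\le J$ and $\varphi''(y)=1/(1+y)$. Put $D=V_u-V_{u-k}$. Taylor's theorem around $P_*D$ gives
$$\tfrac12\bar w(I_{u,k})\le P_*\varphi(D)-\varphi(P_*D)\le\big[P_*\varphi(D)-\varphi(D)\big]+J\,|D-P_*D|.$$
By (8), it follows that $\mu(\bar w(I_{u,k}))\le2J(1+\Delta_u+\Delta_{u-k})$. By (9), the sum over $u$ is at most $2J(18T+4\,\mathrm{Err})\le36J(T+\mathrm{Err})$. ∎

## C Lower Bound

We prove Theorem 8 by reduction to a testing problem. For $K\ge4$, let $\nu^0=\mathrm{Ber}(p)^{\otimes K}$. Let $\nu^i$ be the same law with the mean of coordinate $i$ changed to $p'$. Suppose that $N$ samples from $\nu^i$ identify $i$ with probability at least $3/4$, for every $i$.

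For uniform $i$, Fano's inequality shows that the mutual information between $i$ and the samples is at least $\frac34\ln K-\ln2\ge\frac14\ln K$. It is also at most $N\,\mathrm{KL}(\nu^i\|\nu^0)\le N(p-p')^2/(p(1-p))$. Hence
$$N\ge\frac{p(1-p)\ln K}{4(p-p')^2}.\tag{10}$$

**Hard instance for (a).** Let $K=A^H$, and index coordinates by action sequences. The first $H-1$ inputs are constant. The last has law $\nu^i$ with $p=1/2$ and $p'=1/2+3\epsilon$. The payoff is the coordinate of $\xi_H$ indexed by $(a_1,\dots,a_H)$.

An $\epsilon$-optimal policy plays sequence $i$ with probability at least $2/3$, so it identifies $i$. Inequality (10) gives $n\ge H\ln A/(144\epsilon^2)$.

**Hard instance for (b).** Let $K=A^k$. The agent descends a deterministic $A$-ary tree of depth $k$, with zero reward. At leaf $i$, it receives reward one. It stays there if coordinate $i$ of the input is zero, and otherwise moves to an absorbing state with zero reward. There are at most $3A^{k+1}$ state-action pairs, so the uniform measure certifies $(3A^{k+1},0)$-coverability.

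Take $p=1/H$ and $p'=(1-\theta)p$, where $\theta=54\epsilon/H\le1$. Under $\nu^i$, the value of leaf $i$ exceeds that of every other leaf by
$$\frac H{1+\gamma-\gamma\theta}-\frac H{1+\gamma}\ge\frac{\gamma\theta H}{(1+\gamma)^2}\ge\frac{2\theta H}9.$$
Since $\gamma^k\ge\gamma^H\ge1/4$, choosing a wrong leaf loses at least $\theta H/18=3\epsilon$ at the root.

An $\epsilon$-optimal policy therefore reaches leaf $i$ with probability at least $2/3$. Its distribution over leaves does not depend on the input law, so it identifies $i$. Inequality (10) gives
$$N\ge\frac{H\ln K}{8\theta^2}=\frac{H^3k\ln A}{8\cdot54^2\,\epsilon^2}.\qquad∎$$
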